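\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\boldsymbol{\rho}}

\title{LSEMINK: A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained convergence proof for LSEMINK, the
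modified Newton-Krylov method of Kan, Nagy, and Ruthotto for log-sum-exp
minimization. Their theorem says that, if a minimizer exists, the iterates
converge to one from every starting point. We derive it from two elementary
lemmas. A truncated Krylov step is no longer than the exact step, and the exact
step is bounded by a fixed multiple of the gradient, however small the Hessian
shift is. The proof allows any truncation of the inner iteration, closes a gap
in the original argument, and also yields a linear rate.
\end{abstract}

\section{Introduction}\label{sec:intro}
The problem studied in this paper is
\begin{equation}\label{eq:f}
 \min_{\x\in\R^n} f(\x)=\sum_{k=1}^N w^{(k)}
 \Big[\log\big(\one_m^\top\exp(\J^{(k)}\x+\bb^{(k)})\big)
 -{\bc^{(k)}}^\top\J^{(k)}\x\Big],
\end{equation}
with weights $w^{(k)}>0$ and arbitrary $\J^{(k)}\in\R^{m\times n}$ and
$\bb^{(k)},\bc^{(k)}\in\R^m$. Here $\one_m$ is the all-ones vector. Multinomial
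logistic regression and geometric programming both lead to \eqref{eq:f}.
Kan, Nagy, and Ruthotto~\cite{KNR} solve it with LSEMINK, a Newton-Krylov
method that adds to the Hessian a multiple $\beta\M$ of
\[
 \M=\sum_{k=1}^N w^{(k)}{\J^{(k)}}^\top\J^{(k)} .
\]
Their main theorem asserts that the iterates converge to a global minimizer
whenever one exists. The difficulty is that $f$ may be constant along a
subspace, while the algorithm allows $\beta$ to tend to zero. The quadratic
model then barely penalizes motion along that subspace, so one must show that
the iterates do not drift.

The only earlier proof known to us is that of \cite[Section~3]{KNR}, which
adapts the analysis of Lee, Sun, and Saunders~\cite{LSS}. It has four lemmas,
on the update direction, descent, the Armijo condition, and fixed points. From
these it infers that the steps tend to zero, and then that the iterates
converge. The first inference needs a positive lower bound on $\beta$, and the
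second does not hold for general sequences. Section~\ref{sec:example} shows
that the properties invoked there cannot suffice.

The tools we use are classical. Steihaug~\cite[Theorem~2.1]{St} showed that
conjugate gradient (CG) iterates grow in norm; we reprove this from the
orthogonality of the residuals~\cite{HS}. Obtaining convergence of the iterates
from a gradient inequality is Polyak's idea~\cite{Po}; see~\cite{KNS} for its
use in logistic regression. Rychlik~\cite{Ry} describes the null space of the
softmax Hessian and proves strict convexity on a complement. The closest
argument in outline is that of Rebjock and Boumal~\cite{RB}, who combine
sufficient decrease, Polyak's inequality, and a bound on the step by the
gradient in a local analysis of trust regions with truncated CG. Our line
search estimate is a variant of \cite[Lemma~3.4]{KNR} and
\cite[Section~5.1]{GK}.

Our contribution is a short, complete proof built from these tools. It rests on
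the observation that, for every $\beta>0$, the exact step is $\M$-orthogonal to
the directions along which $f$ is constant. A single curvature bound then gives
both Polyak's inequality and a step bound independent of $\beta$. The low-rank
factorization, the limiting arguments, and the fixed-point analysis
of~\cite{KNR} are not needed, and none of the results cited above is assumed.

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:proof}
contains the entire proof. Section~\ref{sec:example} gives an example, on which
the proof does not depend, and Section~\ref{sec:conclusion} concludes.

\section{LSEMINK}\label{sec:method}
Norms are Euclidean for vectors and spectral for matrices. Given a point $\x$
and a shift $\beta>0$, write
\[
 \g=\nabla f(\x),\qquad \A=\nabla^2f(\x)+\beta\M,\qquad
 \K_r=\operatorname{span}\{\g,\A\g,\dots,\A^{r-1}\g\}.
\]
The $r$th \emph{Krylov step} $\bd_r$ is the minimizer of
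$q(\bd)=\g^\top\bd+\frac12\bd^\top\A\bd$ over $\K_r$. Equivalently,
\begin{equation}\label{eq:galerkin}
 \bd_r\in\K_r,\qquad \g+\A\bd_r\perp\K_r .
\end{equation}
This is the $r$th CG iterate started from zero, and it is the update defined in
\cite[(3.3)]{KNR}. For $r=n$ it is the minimum-norm solution of $\A\bd=-\g$, so
exact solves are included.

The method takes a starting point $\x_0$, a parameter $\gamma\in(0,1)$, and an
initial shift $\beta=\beta_{\rm init}>0$. Iteration $i=0,1,2,\dots$ consists of
the following steps.
\begin{enumerate}
\item If $\nabla f(\x_i)=\mathbf 0$, stop.
\item Compute a Krylov step $\bd=\bd_r$, with $r\ge1$, at $\x_i$ for the
current $\beta$.
\item If the Armijo test
\begin{equation}\label{eq:armijo}
 f(\x_i+\bd)<f(\x_i)+\gamma\nabla f(\x_i)^\top\bd
\end{equation}
fails, double $\beta$ and return to step 2.
\item Set $\x_{i+1}=\x_i+\bd$. If the first trial was accepted, halve $\beta$.
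\end{enumerate}
This is \cite[Algorithm~1]{KNR} with the outer stopping tolerances switched
off, as a statement about limits requires. We let $r$ vary freely from trial to
trial, which covers every inner tolerance and iteration cap. A run that stops
is regarded as a sequence that is constant from then on.

\section{Proof of Global Convergence}\label{sec:proof}
The result is \cite[Theorem~3.1]{KNR}, with a rate added.

\begin{theorem}\label{thm:main}
Let the function $f$ in \eqref{eq:f} attain its infimum $f_*$. Then, for every
$\x_0$, each line search of LSEMINK terminates, and the iterates $\x_i$
converge R-linearly to a global minimizer of $f$.
\end{theorem}

We may assume that $\M$ is positive definite. Indeed,
$\mathcal R=\operatorname{range}(\M)$ is the span of the rows of all the
$\J^{(k)}$. Hence $f$ is constant along $\mathcal R^\perp$, and $\mathcal R$
contains every $\g$, the range of every $\A$, and therefore every step. So we
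can restrict $f$ and the method to $\x_0+\mathcal R$, in orthonormal
coordinates. This preserves $f_*$ and, up to an additive constant, the form
\eqref{eq:f}.

The Hessian is $\nabla^2f(\x)=\sum_k w^{(k)}{\J^{(k)}}^\top\bH^{(k)}\J^{(k)}$.
Each $\bH^{(k)}$ has the form $\operatorname{diag}(\p)-\p\p^\top$, where the
softmax vector $\p$ has positive entries summing to one. Thus
\[
 \bu^\top\bH^{(k)}\bu=\sum_l p_lu_l^2-(\p^\top\bu)^2
 =\sum_l p_l\,(u_l-\p^\top\bu)^2
\]
lies in $[0,\|\bu\|^2]$ and vanishes exactly when $\bu$ is a multiple of
$\one_m$. Consequently,
\begin{equation}\label{eq:hess}
 \mathbf 0\preceq\nabla^2f(\x)\preceq\M,\qquad\text{and}\qquad
 Z=\operatorname{null}(\nabla^2f(\x))\ \text{does not depend on }\x .
\end{equation}
Two lemmas prepare the proof of the theorem. The first compares a Krylov step
with the exact step, and the second bounds the exact step.

\begin{lemma}[Krylov Step]\label{lem:krylov}
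If $\A$ is symmetric positive definite, $\g\ne\mathbf 0$, and $r\ge1$, then
\[
 -\g^\top\bd_r=\bd_r^\top\A\bd_r\ge\|\g\|^2/\|\A\|
 \qquad\text{and}\qquad
 \|\bd_r\|\le\|\A^{-1}\g\| .
\]
\end{lemma}

\begin{proof}
Set $\K_0=\{\mathbf 0\}$ and $\bd_0=\mathbf 0$. By \eqref{eq:galerkin},
\[
 E_j:=-\g^\top\bd_j=\bd_j^\top\A\bd_r\qquad(0\le j\le r).
\]
In particular, the minimum of $q$ over $\K_j$ is $-E_j/2$, so $E_j$ is
nondecreasing in $j$. The first claim follows, since
$E_1=\|\g\|^4/(\g^\top\A\g)\ge\|\g\|^2/\|\A\|$.

The residuals $\res_j=-\g-\A\bd_j$ lie in $\K_{j+1}\cap\K_j^\perp$, so they are
mutually orthogonal. Let $\res_\ell$ be the first that vanishes. For $r\ge\ell$
we have $\bd_r=-\A^{-1}\g$. For $r\le\ell$, the vectors
$\res_0,\dots,\res_{r-1}$ form an orthogonal basis of $\K_r$ and satisfy
$\res_j^\top\bd_r=E_r-E_j\ge0$. Therefore
\[
 \|\bd_r\|^2=\sum_{j<r}\frac{(E_r-E_j)^2}{\|\res_j\|^2}
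 \le\sum_{j<\ell}\frac{(E_\ell-E_j)^2}{\|\res_j\|^2}
 =\|\bd_\ell\|^2=\|\A^{-1}\g\|^2. \qedhere
\]
\end{proof}

\begin{lemma}[Gradient Bounds]\label{lem:grad}
There is a $\mu>0$ such that, whenever $f(\x)\le f(\x_0)$ and $\beta>0$, the
vector $\g=\nabla f(\x)$ and the matrix $\A=\nabla^2f(\x)+\beta\M$ satisfy
\[
 2\mu\,(f(\x)-f_*)\le\|\g\|^2
 \qquad\text{and}\qquad
 \mu\,\|\A^{-1}\g\|\le\|\g\| .
\]
\end{lemma}

\begin{proof}
For $\z\in Z$, the function $\z^\top\nabla f$ is constant by \eqref{eq:hess},
and it vanishes at a minimizer. Hence $\nabla f\perp Z$ everywhere, and $f$ and
its derivatives are invariant under translation by $Z$. The subspace
\[
 W=\{\bv:\ \z^\top\M\bv=0\ \text{for all }\z\in Z\}
\]
is a complement of $Z$. So it suffices to treat $\x$ in the closed convex set
$S=\{\y\in W: f(\y)\le f(\x_0)\}$, and $S$ contains a global minimizer $\x_*$.

Since $W\cap Z=\{\mathbf 0\}$, every Hessian is positive definite on $W$. Thus
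$f$ is strictly convex on $W$ and tends to $+\infty$ along each ray in $W$ from
$\x_*$. An unbounded closed convex set contains a ray from each of its points,
so $S$ is compact. By continuity, there is a $\mu>0$ with
\begin{equation}\label{eq:mu}
 \bv^\top\nabla^2f(\y)\,\bv\ge\mu\|\bv\|^2\qquad(\y\in S,\ \bv\in W).
\end{equation}

For the first claim, take $\bv=\x_*-\x$. Taylor's theorem and \eqref{eq:mu}
give
\[
 f_*-f(\x)\ge\g^\top\bv+\tfrac{\mu}{2}\|\bv\|^2\ge-\|\g\|^2/(2\mu).
\]
For the second, take $\bv=\A^{-1}\g$. For all $\z\in Z$ we have
$\beta\,\z^\top\M\bv=\z^\top\A\bv=\z^\top\g=0$. Hence $\bv\in W$, and
\eqref{eq:mu} gives
$\mu\|\bv\|^2\le\bv^\top\A\bv=\g^\top\bv\le\|\g\|\,\|\bv\|$.
\end{proof}

The theorem now reduces to summing a geometric series.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A stationary point of the convex function $f$ is a global minimizer, so we may
suppose that the method never stops in step 1. Write $\g_i=\nabla f(\x_i)$ and
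$e_i=f(\x_i)-f_*>0$.

By Lemma~\ref{lem:krylov}, every trial step $\bd$ satisfies
$0<\beta\,\bd^\top\M\bd\le\bd^\top\A\bd=-\g_i^\top\bd$. Taylor's theorem and
\eqref{eq:hess} then give
\[
 f(\x_i+\bd)-f(\x_i)\le\g_i^\top\bd+\tfrac12\bd^\top\M\bd
 \le\Big(1-\frac1{2\beta}\Big)\g_i^\top\bd .
\]
So \eqref{eq:armijo} holds as soon as $2\beta>1/(1-\gamma)$. Hence each line
search terminates, $\beta$ never exceeds
$B=\max\{\beta_{\rm init},1/(1-\gamma)\}$, and $\|\A\|\le(1+B)\|\M\|$
throughout.

Put $\kappa=\gamma/((1+B)\|\M\|)$. The values $f(\x_i)$ decrease, so
Lemma~\ref{lem:grad} applies at every iterate. The test \eqref{eq:armijo} and
the first claims of the two lemmas give
\begin{equation}\label{eq:decrease}
 e_i-e_{i+1}\ge\kappa\|\g_i\|^2\ge2\kappa\mu\,e_i .
\end{equation}
Thus $e_i\le\theta^ie_0$ with $\theta=1-2\kappa\mu\in(0,1)$. The second claims
of the two lemmas and \eqref{eq:decrease} give
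\[
 \mu\,\|\x_{i+1}-\x_i\|\le\|\g_i\|\le\sqrt{e_i/\kappa}
 \le\sqrt{e_0/\kappa}\;\theta^{i/2}.
\]
Summing, we see that $\x_i$ converges to a point $\x_\infty$, with
$\|\x_i-\x_\infty\|=O(\theta^{i/2})$. Since $e_i\to0$, we have
$f(\x_\infty)=f_*$.
\end{proof}

\section{An Example}\label{sec:example}
The concluding argument of \cite[Section~3]{KNR} invokes four properties of the
steps. They lie in the row space of the linear model, satisfy
$\g^\top\bd\le-\bd^\top\A\bd$, pass the Armijo test, and vanish exactly at
stationary points. We show that steps with all four properties can diverge, so
an additional fact, such as our bound on the step length, is needed.

Take $N=1$, $w=1$, $\bb=\mathbf 0$, $\bc=(\frac12,\frac12)^\top$, and
$\J=\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$, whose row
space is $\R^2$. With $\x=(s,t)^\top$ and $h=\tanh s$, we have
\[
 f(\x)=\log(2\cosh s),\qquad \g=(h,0)^\top,\qquad
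 \A=\operatorname{diag}(1-h^2+2\beta,\ 2\beta).
\]
Let $\gamma=\beta_{\rm init}=\frac12$ and $s_0>0$. For $\beta\le\frac12$,
replace the Krylov step by $\bd=(-h/4,\tau)^\top$, where $\tau\ge0$ is
determined by $\bd^\top\A\bd=-\g^\top\bd$. Explicitly,
\[
 2\beta\tau^2=\frac{h^2}{4}-(1-h^2+2\beta)\frac{h^2}{16}\ge\frac{h^2}{8}.
\]
This step vanishes exactly when $h=0$. Otherwise it passes \eqref{eq:armijo},
because $\partial_s^2f\le1$ gives
$f(\x+\bd)-f(\x)\le-h^2/4+h^2/32<-h^2/8$. Moreover, $s_{i+1}\ge\frac34s_i>0$,
so $h_{i+1}\ge\frac34h_i>0$ by the concavity of $\tanh$ on $[0,\infty)$.
Iteration $i$ therefore uses $\beta=2^{-i-1}$, and
\[
 \tau_i^2\ge2^ih_i^2/8\ge(9/8)^i\,h_0^2/8\longrightarrow\infty .
\]
These are not Krylov steps, so the example is consistent with
Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
The convergence theorem of Kan, Nagy, and Ruthotto holds as they stated it, and
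the convergence is R-linear. Each step lowers $f$ by at least a fixed multiple
of $\|\nabla f\|^2$ and has length at most a fixed multiple of $\|\nabla f\|$,
so Polyak's inequality makes the step lengths summable. The argument needs no
rank condition on the linear models, no lower bound on the shift, and no inner
accuracy beyond one CG iteration.

\end{document}
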